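# The Price of Silence in Multi-agent, Multi-target Path Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents in a Markov decision process (MDP) must visit a set of targets that has been divided among them in advance. We ask how much the team loses by being unable to communicate, and show that the loss is bounded independently of the MDP and of the number of agents. Suppose a communicating team meets a deadline with probability $p$. Then a silent team can reproduce the law of every agent's path and still meet the deadline with probability $L(p)\ge 0.89p^2$, where $L$ is the Lorenz curve of the Dickman distribution. This is optimal for every $p$. For a lateness penalty plus travel costs, the worst ratio of silent to communicating cost is exactly $2/(2-e^{-\gamma})\approx1.3903$, where $\gamma$ is Euler's constant. For the expected time until all agents finish, the worst ratio lies between this constant and $2.45$. The upper bound is attained by agents that agree on one integer before departure.

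## I. Introduction

Underwater and planetary vehicles often share a mission without being able to exchange messages. Nawaz and Ornik [1] model such a team by agents that move independently in an MDP. The targets are partitioned before departure, and each agent then covers its own part. They take the lack of communication as given and study the partition and the individual policies. We ask what that lack of communication costs.

Messages help even when no target can be reassigned. A mission ends when its slowest agent finishes, so an agent that learns of a teammate's delay can stop taking costly or risky shortcuts. A large team has much news of this kind, and one might expect its value to grow with the number of agents. We prove that it stays bounded.

Planning for silent agents with independent transitions and a joint objective is studied in [2]. The closest work on removing communication is by Karabag, Neary and Topcu [3]. In their *imaginary play*, each agent simulates its teammates, and the loss is bounded through the total correlation of the team's policy. That bound depends on the policy, and imaginary play can reduce the success probability of $m$ agents from $p$ to $p^m$. Jonáš et al. [4] study a *price of autonomy* for the time at which the first agent reaches a target, whereas our missions end with the last agent. We know of no earlier bound for these missions that is uniform over policies and team sizes.

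Our first contribution is an exact answer for missions with a deadline. If the agents share a random seed before departure, then $p^m$ can be replaced by a function $L(p)$ that does not depend on $m$, and we determine the best such function. We also determine the exact worst-case ratio of optimal costs.

Our second contribution concerns the expected joint cover time, which is the team objective in [1]. There it is approximated by letting each agent minimize its own expected cover time. That choice can lose a factor of $m$. We give silent policies, computed one agent at a time, that are within a factor of $2.45$ of the best communicating policy. For this objective we do not determine the exact constant.

The proofs summarize each agent by a random variable read off from its value function. This idea comes from Whittle's retirement argument for bandits [5] and its extensions [6], [7]. We apply it to a sum of such variables and show that the extreme sum has the Dickman distribution. The comparison uses a standard interpolation between jump measures; see [8] for general results of that type.

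Section II collects definitions, and Section III states the problems. Section IV bounds what a communicating team can achieve. We treat deadlines in Section V and the expected joint cover time in Section VI. Section VII constructs worst-case environments, Section VIII evaluates the bounds, and Section IX concludes.

## II. Preliminaries

We write $x^+=\max\{x,0\}$ and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. There is no discounting. The letter $\gamma$ denotes Euler's constant, and
$$\delta=e^{-\gamma}/2=0.2807\ldots$$

### A. Markov Decision Processes and Team Policies

Let $\mathcal M=(S,A,\mathcal T)$ be a finite MDP in which $m$ agents start from $s_0$. Given the past and the current actions, the agents move independently according to $\mathcal T$. The *history* of an agent is the sequence of its own states and actions.

**Definition 1.** A *communicating policy* chooses all actions as a possibly randomized function of all histories. A *silent policy* draws a random seed before departure, and each agent's action is then a function of the seed and its own history.

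Thus a silent policy is a mixture of profiles of deterministic single-agent policies. The seed is unnecessary when the aim is only to minimize an expectation.

We will repeatedly use *imitation*. Under a communicating policy, let $\sigma_i(\cdot\mid h)$ be the conditional law of agent $i$'s next action given its own history $h$. The single-agent policy $\sigma_i$ reproduces the law of that agent's path. The same holds for its remaining path after conditioning on everything the team has observed so far.

### B. The Dickman Distribution

For a random variable $X\in[0,\infty]$ with quantile function $Q_X$, put $\ell_X(q)=\int_0^qQ_X(v)\,dv$. For $y\ge0$,
$$\mathbb E(y-X)^+=\max_{0\le q\le1}\big(yq-\ell_X(q)\big).\tag{1}$$

Let $\Xi$ be a Poisson process on $(0,1)$ with intensity $dv/v$. It has no point in $(q,1)$ with probability $q$, so its largest point is uniformly distributed.

**Definition 2.** For $a\in[0,1]$, let $D_a$ be the sum of the points of $\Xi$ in $(a,1)$. The law of $D=D_0$ is the *Dickman distribution*, and $L=\ell_D$ is its *Lorenz curve*.

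The variable $D-D_a$ has mean $a$ and is independent of $D_a$. The density of $D$ is $e^{-\gamma}\varrho$, where Dickman's function $\varrho$ is positive and nonincreasing, equals $1$ on $[0,1]$, and equals $1-\ln x$ on $[1,2]$ (see [10]). Hence
$$\mathbb E(z-D)^+\le\delta z^2\quad\text{for }z\ge0,\tag{2}$$
with equality for $z\le1$. Since $D$ has a positive density,
$$L(p)=\sup_{z\ge0}\big(zp-\mathbb E(z-D)^+\big),\qquad L\big(\mathbb P(D\le z)\big)=\mathbb E[D;D\le z].\tag{3}$$

## III. Problem Formulation

We keep the standing assumption of [1], under which every target set can be covered in finite expected time.

**Assumption 1.** Some stationary policy induces an irreducible Markov chain on $S$.

Fix a partition $P_1,\ldots,P_m$ of the targets. Let $C_i$ be the first time by which agent $i$ has visited every state of $P_i$, and let $C=\max_iC_i$ be the *joint cover time*. Given an integer deadline $d\ge0$, agent $i$ is *on time* if $C_i\le d$.

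Our first problem asks to remove communication without changing any agent's individual behavior. In particular, each agent's expected cover time and fuel use must stay the same.

**Problem 1.** A communicating policy has $\mathbb P(C\le d)=p$. What on-time probability can be guaranteed by a silent policy under which the path of each agent has the same law as before?

Next, let agent $i$ pay $K_i=\sum_{t<C_i}c_i(s^i_t,a^i_t)$, where $c_i\ge0$. For a penalty $\lambda>0$, define
$$J=\lambda\,\mathbb P(C>d)+\sum_i\mathbb EK_i.$$
Let $J_{\rm sil}$ and $J_{\rm com}$ be its infima over silent and communicating policies.

**Problem 2.** Find the smallest constant $c$ such that $J_{\rm sil}\le cJ_{\rm com}$ in every instance.

Finally, let $T_{\rm sil}$ and $T_{\rm com}$ be the corresponding infima of $\mathbb EC$.

**Problem 3.** Decide whether $T_{\rm sil}/T_{\rm com}$ is bounded by a universal constant.

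Our upper bounds hold for every partition. They therefore also hold when both teams choose their partitions optimally before departure.

## IV. A Bound on Communicating Agents

In this section, we bound the performance of a communicating team by that of the best silent team. We first prove the required inequality for independent random variables and then reduce the team to it.

### A. Comparison with the Dickman Distribution

**Proposition 1.** Let $X_1,\ldots,X_m$ be independent, each taking finitely many values in $[0,\infty]$, and let $a\in[0,1]$. Suppose that
$$\prod_iq_i\le a+\sum_i\ell_{X_i}(q_i)\quad\text{for all }q_1,\ldots,q_m\in[0,1].\tag{4}$$
Then $\mathbb E\big(z-\sum_iX_i\big)^+\le\mathbb E(z-D_a)^+$ for every $z\ge0$.

*Proof.* Write $Q_i=Q_{X_i}$ and $\ell_i=\ell_{X_i}$. We may assume that no $X_i$ is almost surely infinite, since otherwise the left side is zero.

*Step 1: replacing each variable by a Poisson sum.* Take independent copies $\Xi_i$ of $\Xi$ and put
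$$Y_i=\sum_{v\in\Xi_i}v\,Q_i(v).$$
Fix $y\ge0$, and let $q$ attain the maximum in (1) for $X_i$. If $q>0$, then $\Xi_i$ has no point above $q$ with probability $q$. Given that event, $Y_i$ has mean $\ell_i(q)$. Therefore
$$\mathbb E(y-Y_i)^+\ge q\big(y-\ell_i(q)\big)\ge yq-\ell_i(q)=\mathbb E(y-X_i)^+.$$
The comparison is immediate if $q=0$. Conditioning on the other summands and replacing one variable at a time gives
$$\mathbb E\Big(z-\sum_iX_i\Big)^+\le\mathbb E\Big(z-\sum_iY_i\Big)^+.\tag{5}$$

*Step 2: comparing jump measures.* The nonzero terms of $\sum_iY_i$ form a Poisson process on $(0,\infty]$. Call its intensity $\nu$, and let $\nu_a$ be the measure $dv/v$ on $(a,1)$.

Fix $y>0$ and put
$$q_i=\sup\{v\in(0,1):vQ_i(v)\le y\},\qquad q=\prod_iq_i>0.$$
The function $vQ_i(v)$ is nondecreasing. Splitting each integral at $q_i$ and using (4), we obtain
$$
\begin{aligned}
\int\min\{x,y\}\,\nu(dx)&=\sum_i\big(\ell_i(q_i)+y\ln(1/q_i)\big)\\
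&\ge(q-a)^++y\ln(1/q)\\
&\ge\int\min\{x,y\}\,\nu_a(dx).
\end{aligned}\tag{6}
$$
For the last inequality, bound $\min\{v,y\}/v$ by $1$ when $v\le q$ and by $y/v$ when $v>q$. The first line is finite, so $\eta(\varepsilon)=\int_{(0,\varepsilon]}x\,\nu(dx)$ tends to zero as $\varepsilon\to0$.

*Step 3: interpolating.* Let $\nu'$ and $\nu_a'$ be the restrictions of the two measures to $(\varepsilon,\infty]$. Both are finite. For $t\in[0,1]$, let $Z_t$ be the sum of the points of a Poisson process with intensity $t\nu'+(1-t)\nu_a'$. Differentiating the exponential series for its law gives, for bounded $f$,
$$\frac d{dt}\mathbb Ef(Z_t)=\mathbb E\int\big(f(Z_t+x)-f(Z_t)\big)\,(\nu'-\nu_a')(dx).$$
For $f(x)=(z-x)^+$, the integrand is $-\min\{x,(z-Z_t)^+\}$. By (6), the derivative is at most $\eta(\varepsilon)$, so
$$\mathbb E(z-Z_1)^+\le\mathbb E(z-Z_0)^++\eta(\varepsilon).$$
As $\varepsilon\to0$, the truncated sums $Z_1$ and $Z_0$ increase to $\sum_iY_i$ and $D_a$. Bounded convergence and (5) finish the proof. ∎

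### B. A Potential for the Team

Let $r_i$ be any real function of the history of agent $i$ up to time $d$. We call it *normalized* if the minimum of $\mathbb Er_i$ over single-agent policies is zero. Adding a constant normalizes any such function.

**Proposition 2.** Let $r_1,\ldots,r_m$ be normalized, and put
$$a=\max_{\rm silent}\Big(\mathbb P(C\le d)-\sum_i\mathbb Er_i\Big).$$
Then $a\in[0,1]$, and every communicating policy satisfies
$$z\,\mathbb P(C\le d)-\sum_i\mathbb Er_i\le\mathbb E(z-D_a)^+\quad\text{for all }z\ge0.\tag{7}$$

*Proof.* Normalization gives $0\le a\le1$. For a history $h$ with at most $d$ steps and for $y\ge0$, define
$$u_i(h,y)=\max_\sigma\mathbb E^\sigma\big[y\mathbf 1_{\{C_i\le d\}}-r_i\,\big|\,h\big],$$
where $\sigma$ ranges over single-agent continuations. For every action $b$ at the last state $s$ of $h$,
$$\sum_{s'}\mathcal T(s,b,s')\,u_i(hbs',y)\le u_i(h,y).\tag{8}$$

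The function $u_i(h,\cdot)$ is the maximum of finitely many affine functions with slopes in $[0,1]$. Its right derivative is therefore the distribution function of a variable $X_i(h)$ with finitely many values in $[0,\infty]$. Integrating the derivative gives
$$u_i(h,y)=u_i(h,0)+\mathbb E\big(y-X_i(h)\big)^+.\tag{9}$$

Take the variables of different agents to be independent, and define
$$W(h_1,\ldots,h_m)=\sum_iu_i(h_i,0)+\mathbb E\Big(z-\sum_iX_i(h_i)\Big)^+.$$
For any $i$, (9) lets us rewrite this as
$$W=\sum_{j\ne i}u_j(h_j,0)+\mathbb E\,u_i\Big(h_i,\big(z-\textstyle\sum_{j\ne i}X_j(h_j)\big)^+\Big).$$
By (8), moving agent $i$ with any action, while the other histories stay fixed, cannot increase the expectation of $W$. Transitions are independent given the joint action, so we may apply this to the agents one after another. Hence $W$ is a supermartingale under every communicating policy.

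At time $d$ we have $u_i(h_i,0)=-r_i$. Moreover, $X_i(h_i)$ is $0$ if agent $i$ is on time and $\infty$ otherwise. The final value of $W$ is thus $z\mathbf 1_{\{C\le d\}}-\sum_ir_i$. At time zero, $u_i(s_0,0)=0$ by normalization. Writing $X_i=X_i(s_0)$, we conclude that
$$z\,\mathbb P(C\le d)-\sum_i\mathbb Er_i\le\mathbb E\Big(z-\sum_iX_i\Big)^+.$$

It remains to verify (4), for which we may assume that every $\ell_{X_i}(q_i)$ is finite. Linear programming duality over mixtures of single-agent policies, followed by (9) and (1), gives
$$\min\{\mathbb E^\sigma r_i:\mathbb P^\sigma(C_i\le d)\ge q_i\}=\sup_{y\ge0}\big(yq_i-u_i(s_0,y)\big)\le\ell_{X_i}(q_i).$$
The program is feasible because its dual value is finite. Running the minimizers independently is a silent policy, so $\prod_iq_i-\sum_i\ell_{X_i}(q_i)\le a$. Proposition 1 now yields (7). ∎

## V. Meeting a Deadline in Silence

We now apply Proposition 2 to Problems 1 and 2. Section VII shows that both answers are exact.

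**Theorem 1.** Let a communicating policy $\pi$ have $\mathbb P^\pi(C\le d)=p$. There is a silent policy under which each agent's path has the same law as under $\pi$, and
$$\mathbb P(C\le d)\ \ge\ L(p)\ \ge\ \max\Big\{\frac{e^\gamma}2p^2,\ p-\delta\Big\}.$$

*Proof.* There are finitely many deterministic silent profiles up to time $d$. Maximize $\mathbb P(C\le d)$ over their mixtures, subject to each agent's history having the same law as under $\pi$. Independent imitation shows that this linear program is feasible. By duality, its value is
$$\inf_{r_1,\ldots,r_m}\left[\max_{\rm silent}\Big(\mathbb P(C\le d)-\sum_i\mathbb Er_i\Big)+\sum_i\mathbb E^\pi r_i\right].$$

Adding a constant to $r_i$ does not change the bracket, so we may normalize. The bracket then equals $a+\sum_i\mathbb E^\pi r_i$. By (7) and $\mathbb E(D-D_a)=a$, for every $z\ge0$,
$$a+\sum_i\mathbb E^\pi r_i\ge zp+a-\mathbb E(z-D_a)^+\ge zp-\mathbb E(z-D)^+.$$
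By (3), the value of the program is at least $L(p)$.

Use an optimal mixture until time $d$, and let each agent imitate $\pi$ with fresh randomness afterwards. This preserves the law of its entire path. The explicit bounds follow from (2) and (3) with $z=e^\gamma p$ and $z=1$. ∎

**Theorem 2.** Under Assumption 1,
$$J_{\rm sil}\le\frac{2}{2-e^{-\gamma}}\,J_{\rm com}.$$

*Proof.* Rescale so that $\lambda=1$. For a history $h$ with $d$ steps, let $r_i(h)$ be the infimum of $\mathbb E[K_i\mid h]$ over single-agent continuations. It is finite and nonnegative. By imitation, replacing $K_i$ with $r_i$ changes neither infimum of $J$.

Normalize the $r_i$, and let $R\ge0$ be the sum of the subtracted constants. Proposition 2 with $z=1$ gives
$$J_{\rm sil}=R+1-a,\qquad J_{\rm com}\ge R+\mathbb E\min\{1,D_a\}.$$
It therefore suffices to prove
$$\mathbb E\min\{1,D_a\}\ge(1-\delta)(1-a).\tag{10}$$

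Suppose first that $a\le1/2$. Jensen's inequality for $D-D_a$, followed by (2), gives
$$\mathbb E(1-D_a)^+\le\mathbb E(1+a-D)^+\le\delta(1+a)^2\le\delta+\tfrac52\delta a.$$
Since $\delta<2/7$, this is at most $\delta+(1-\delta)a$, which proves (10).

Suppose now that $a\ge1/2$. Keeping only the largest point of $\Xi$ gives
$$\mathbb E\min\{1,D_a\}\ge\int_a^1v\,dv\ge\tfrac34(1-a).$$
Since $\delta>1/4$, (10) follows again. ∎

## VI. Expected Joint Cover Time

Theorem 1 does not directly answer Problem 3, because its policy depends on the deadline. In this section, the agents instead agree on a soft deadline $\theta$, and each minimizes its expected lateness. Define
$$g_i(\theta)=\inf_\sigma\mathbb E^\sigma(C_i-\theta)^+,\qquad G=\sum_ig_i,\qquad B=\inf_{\theta\ge0}\big(\theta+G(\theta)\big).$$
The classical bound $C\le\theta+\sum_i(C_i-\theta)^+$, used by Lai and Robbins [9], shows that $T_{\rm sil}\le B$.

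Cover times are integers, so $g_i$ is concave between consecutive integers. Hence $B$ is attained at an integer $\theta\le G(0)$. This leads to the following procedure.

**Algorithm 1: Common soft deadline**

1. For each agent $i$, state $s$ and set $U\subseteq P_i\setminus\{s\}$, compute the optimal expected time $V_0^i(s,U)$ to cover $U$ from $s$, as in [1].
2. For $\theta=1,\ldots,\lfloor G(0)\rfloor$, compute
$$V_\theta^i(s,U)=\min_{b\in A}\sum_{s'}\mathcal T(s,b,s')\,V_{\theta-1}^i(s',U\setminus\{s'\}).$$
3. Use $g_i(\theta)=V^i_\theta(s_0,P_i\setminus\{s_0\})$ to choose the integer $\theta^*\ge0$ that minimizes $\theta+G(\theta)$.
4. At time $t<\theta^*$, agent $i$ takes a minimizing action for $V^i_{\theta^*-t}$. Afterwards it follows its optimal covering policy.

Step 2 takes $O\big(G(0)|S|^2|A|\sum_i2^{|P_i|}\big)$ operations, and the joint state space of the team is never formed. To analyze the algorithm, we bound what communication can achieve in terms of $G$.

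**Proposition 3.** Let a communicating policy have $\mathbb EC<\infty$. For all $\theta\ge0$ and $\Delta>0$,
$$\mathbb P(C\le\theta)\le e^{-G(\theta)/\Delta}+\frac{\mathbb E(C-\theta-\Delta)^+}{\Delta}.$$

*Proof.* Put $Z=\mathbf 1_{\{C\le\theta\}}-(C-\theta-\Delta)^+/\Delta$. We must show that $\mathbb EZ\le e^{-G(\theta)/\Delta}$. Observe that
$$Z\le\mathbf 1_{\{C\le\theta\}},\qquad Z\le1-(C-\theta)^+/\Delta.\tag{11}$$

Let $H_i$ be the infimum of $\mathbb E[(C_i-\theta)^+\mid h_i]/\Delta$ over single-agent continuations of the current history $h_i$. If some $H_i\ge1$ initially, then imitation and (11) give $\mathbb EZ\le0$. Assume otherwise.

After each joint action is chosen, reveal the transitions one agent at a time. Stop as soon as some $H_i\ge1$, or when all agents have made $\lceil\theta\rceil$ steps. Let $\mathcal F$ be the information available at stopping, and consider
$$\Phi=\prod_i(1-H_i).$$
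A move changes only the factor of the moving agent, whose $H_i$ cannot decrease in expectation. All other factors are positive. Hence the stopped process $\Phi$ is a supermartingale.

If we stop because $H_i\ge1$, the other factors lie in $(0,1]$. Imitation and (11) then give
$$\Phi\ge1-H_i\ge1-\mathbb E[(C_i-\theta)^+\mid\mathcal F]/\Delta\ge\mathbb E[Z\mid\mathcal F].$$
Otherwise all agents have made $\lceil\theta\rceil$ steps, so $\mathcal F$ determines whether $C\le\theta$. In this case $\Phi\ge0$, and $\Phi=1$ if $C\le\theta$. By (11), again $\Phi\ge\mathbb E[Z\mid\mathcal F]$.

The stopping time is bounded, so
$$\mathbb EZ\le\prod_i\big(1-g_i(\theta)/\Delta\big)\le e^{-G(\theta)/\Delta}.\qquad∎$$

**Theorem 3.** Under Assumption 1, the silent policy of Algorithm 1 satisfies
$$\mathbb EC\le B\le\frac{T_{\rm com}}{1-e^{-1}-e^{-3/2}}\le2.45\,T_{\rm com}.$$

*Proof.* The first inequality holds by construction. Assume $B>0$, fix a communicating policy with $\mathbb EC<\infty$, and put $\rho=\mathbb E(C-B)^+/B$.

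For $y,\alpha\in(0,1]$, apply Proposition 3 with $\theta=B(1-y)$ and $\Delta=By/\alpha$. The definition of $B$ gives $G(\theta)\ge By$, and we have $\theta+\Delta\ge B$. Thus
$$\mathbb P\big(C\le B(1-y)\big)\le e^{-\alpha}+\frac{\alpha\rho}y.\tag{12}$$
This also holds trivially for $\alpha=0$.

Let $y_0=e^{-3/2}$ and choose $\alpha(y)=\min\{1,(\ln(y/y_0))^+\}$. Splitting the integrals at $y_0$ and $ey_0$ gives
$$\int_0^1\frac{\alpha(y)}y\,dy=\frac12+\frac12=1,\qquad\int_0^1e^{-\alpha(y)}dy=y_0+e^{-1}.$$
Integrating (12), we obtain
$$\frac{\mathbb EC}B=1+\rho-\int_0^1\mathbb P\big(C\le B(1-y)\big)\,dy\ge1-e^{-1}-e^{-3/2}.$$
Taking the infimum over communicating policies completes the proof. ∎

The individually optimal policies of [1] correspond to $\theta=0$. They have no constant guarantee.

**Proposition 4.** If each agent minimizes $\mathbb EC_i$, then $\mathbb EC\le mT_{\rm com}$. The factor $m$ cannot be improved, even with $T_{\rm sil}$ in place of $T_{\rm com}$.

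*Proof.* Imitation gives $g_i(0)\le T_{\rm com}$, so $\mathbb EC\le G(0)\le mT_{\rm com}$.

For the second claim, give agent $i$ one target $v_i$, which leads back to $s_0$. Provide two routes from $s_0$ to $v_i$. The first takes $n+2$ steps. The second takes $n^2+1$ steps with probability $1/n$ and one step otherwise, so its mean is $n+1$. Every agent prefers the second route, and then
$$\mathbb EC\ge n^2\big(1-(1-1/n)^m\big)\sim mn\quad\text{as }n\to\infty.$$
Using the first routes gives $T_{\rm sil}\le n+2$. ∎

## VII. Worst-Case Environments

In this section, one family of MDPs provides the lower bounds for all three problems. Fix integers $n>m$. Agent $i$ has a single target $v_i$, which leads back to $s_0$. Action $i$ at $s_0$ leads to $v_i$ with probability $1-1/i$, and to a fork $f_i$ with probability $1/i$. There are two actions at $f_i$.

- The *slow* action reaches $v_i$ after $1+mn$ steps.
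- The *risky* action reaches $v_i$ after one step with probability $1-1/n$. Otherwise the agent is *stuck* and needs $1+in^2$ steps.

Delays are chains of states that offer no choice, and the uniformly random policy satisfies Assumption 1. Set $d=2$ and $\lambda=1$. Agent $i$ pays $i/m$ for the risky action at $f_i$ and nothing for other actions.

**Theorem 4.** For every $\varepsilon>0$, the following hold.

1. For every $p\in(0,1)$, some instance has a communicating policy with $\mathbb P(C\le d)\ge p$ such that every silent policy with the same individual path laws has $\mathbb P(C\le d)\le L(p)+\varepsilon$.
2. In some instance, both $J_{\rm sil}/J_{\rm com}$ and $T_{\rm sil}/T_{\rm com}$ exceed $2/(2-e^{-\gamma})-\varepsilon$.

*Proof.* *Silent teams.* Consider a deterministic profile in which agent $i$ begins with action $i$. Let $I$ be the set of agents that would choose the risky action. The probability that no agent outside $I$ reaches its fork is
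$$\prod_{i\notin I}\Big(1-\frac1i\Big)\le\prod_{i=|I|+1}^m\Big(1-\frac1i\Big)=\frac{|I|}m=\sum_i\mathbb EK_i.\tag{13}$$
An agent that takes the slow action is late, as is one that begins with another agent's action. Averaging over profiles, every silent policy therefore satisfies
$$\mathbb P(C\le2)\le\sum_i\mathbb EK_i.\tag{14}$$
In particular, $J_{\rm sil}\ge1$.

For the same profile, agent $i\in I$ is the only stuck agent with probability at least $(1-m/n)/(in)$. By (13) and independence, the probability that nobody is stuck and somebody takes the slow action is at least $(1-m/n)(1-|I|/m)$. These events are disjoint, so
$$\mathbb EC\ge\Big(1-\frac mn\Big)\left(n|I|+mn\Big(1-\frac{|I|}m\Big)\right)=\Big(1-\frac mn\Big)mn.\tag{15}$$
If agents first travel through other branches, condition on those detours. They determine $I$ and only add time. Hence (15) is a lower bound on $T_{\rm sil}$.

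*Communicating teams.* Let agent $i$ begin with action $i$, and let $\xi_i$ indicate that it reaches its fork. Put
$$\Sigma_m=\frac1m\sum_ii\,\xi_i.$$
Under the policy $\pi_z$, all agents at forks take the risky action if $\Sigma_m\le z$ and the slow action otherwise. Then
$$\mathbb P(C\le2)\ge\mathbb P(\Sigma_m\le z)-\frac mn,\qquad\sum_i\mathbb EK_i=\mathbb E[\Sigma_m;\Sigma_m\le z].\tag{16}$$
Under $\pi_1$, we also bound the largest risky delay by the sum of the risky delays. This gives
$$J_{\rm com}\le\mathbb E\min\{1,\Sigma_m\}+\frac mn,\qquad T_{\rm com}\le2+mn\,\mathbb E\min\{1,\Sigma_m\}.\tag{17}$$

*The limit.* It is known that $\Sigma_m$ converges in law to $D$ [11]. Indeed, for $s\ge0$,
$$\mathbb Ee^{-s\Sigma_m}=\prod_{i=1}^m\Big(1-\frac{1-e^{-si/m}}i\Big)\longrightarrow\exp\Big(-\int_0^1\frac{1-e^{-sv}}v\,dv\Big),$$
because each subtracted term is at most $s/m$ and their sum is a Riemann sum.

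Take $n=m^2$ and let $m\to\infty$. Then $\mathbb E\min\{1,\Sigma_m\}\to1-\delta$, so (14), (15) and (17) prove the second claim.

For the first claim, choose $z$ so that $p'=\mathbb P(D\le z)$ satisfies $p'>p$ and $L(p')<L(p)+\varepsilon$. By (16) and (3), for large $m$ the policy $\pi_z$ is on time with probability at least $p$ and has $\sum_i\mathbb EK_i<L(p)+\varepsilon$. A silent policy with the same individual path laws has the same expected costs, so (14) applies. ∎

## VIII. Numerical Results

The values in this section are evaluations of the formulas above and involve no simulation. Table I compares Theorem 1 with the guarantee $p^m$ of independent imitation. Its last two columns correspond to $z=1$ and $z=2$ in (3).

**Table I. Guaranteed on-time probability without communication**

| Communicating team, $p$ | 0.500 | 0.561 | 0.906 |
|---|---|---|---|
| Independent imitation, 2 agents | 0.250 | 0.315 | 0.821 |
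| Independent imitation, 10 agents | 0.001 | 0.003 | 0.373 |
| Theorem 1, any number of agents | 0.223 | 0.281 | 0.766 |

For fixed $m$ and $n\to\infty$, Section VII gives the lower bound $1/\mathbb E\min\{1,\Sigma_m\}$ on both cost ratios. It equals $1.333$ for two agents, $1.351$ for five and $1.368$ for ten. Thus two agents already incur most of the largest possible loss in Problem 2.

## IX. Conclusion and Future Work

We showed that communication has bounded value for agents whose targets are assigned in advance. For deadlines, the exact guarantee is the Lorenz curve of the Dickman distribution, and the exact cost ratio is $2/(2-e^{-\gamma})$. For the expected joint cover time, a common soft deadline is within a factor of $2.45$ of full communication, while individually optimal policies can lose a factor of $m$.

The worst ratio for the expected joint cover time remains undetermined between $1.39$ and $2.45$, and we do not claim that either end is tight. Our proofs also rely on independent transitions and a fixed assignment. They do not cover agents that obstruct one another or exchange targets during the mission.

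## References

[1] F. Nawaz and M. Ornik, "Multi-agent, multi-target path planning in Markov decision processes," *IEEE Trans. Autom. Control*, 2023. arXiv:2205.15841.

[2] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman, "Solving transition independent decentralized Markov decision processes," *J. Artif. Intell. Res.*, vol. 22, 2004.

[3] M. O. Karabag, C. Neary, and U. Topcu, "Planning not to talk: Multiagent systems that are robust to communication loss," in *Proc. AAMAS*, 2022.

[4] M. Jonáš, A. Kučera, V. Kůr, J. Mačák, and V. Řehák, "Multiagent stochastic shortest path problem," arXiv:2605.06056, 2026.

[5] P. Whittle, "Multi-armed bandits and the Gittins index," *J. Roy. Statist. Soc. B*, vol. 42, 1980.

[6] D. B. Brown and J. E. Smith, "Optimal sequential exploration: Bandits, clairvoyants, and wildcats," *Oper. Res.*, vol. 61, 2013.

[7] S. Chawla, D. Christou, A. Harlev, and Z. Scully, "Combinatorial selection with costly information," arXiv:2412.03860, 2024.

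[8] J. Bergenthum and L. Rüschendorf, "Comparison of semimartingales and Lévy processes," *Ann. Probab.*, vol. 35, 2007.

[9] T. L. Lai and H. Robbins, "Maximally dependent random variables," *Proc. Natl. Acad. Sci. USA*, vol. 73, 1976.

[10] M. D. Penrose and A. R. Wade, "Random minimal directed spanning trees and Dickman-type distributions," *Adv. Appl. Probab.*, vol. 36, 2004.

[11] H.-K. Hwang and T.-H. Tsai, "Quickselect and the Dickman function," *Combin. Probab. Comput.*, vol. 11, 2002.
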